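# How badly must autoencoders fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder can reproduce a $k$-dimensional data manifold $K$ perfectly only if $K$ embeds in the latent space $\mathbb{R}^d$. Kvalheim and Sontag showed that when $K$ is closed and $d=k$, the worst-case error is at least the reach of $K$. We ask what a failure to embed costs when the bottleneck is wider. For $d\ge k+3$ we prove that there are only two possibilities: either every autoencoder has error at least the reach, or the error can be made arbitrarily small. Which one occurs depends only on the homotopy type of $K$. The second possibility can occur without an embedding. For each $k\ge7$ we give a closed $k$-manifold that can be autoencoded through $\mathbb{R}^{k+3}$ to any uniform accuracy, but not perfectly. The proofs combine piecewise linear topology with stable homotopy theory.

## 1 Introduction

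Suppose that data lie on a **closed** submanifold $K\subseteq\mathbb{R}^n$ of dimension $k\ge1$, that is, one which is compact, smoothly embedded, and without boundary. An **autoencoder** with latent dimension $d$ consists of a continuous **encoder** $F\colon\mathbb{R}^n\to\mathbb{R}^d$ and a continuous **decoder** $G\colon\mathbb{R}^d\to\mathbb{R}^n$. The best worst-case error permitted by this bottleneck is
$$
e_d(K):=\inf_{F,G}\ \max_{x\in K}\|G(F(x))-x\| .
$$
A **perfect** autoencoder, one with error zero, exists exactly when $K$ embeds topologically in $\mathbb{R}^d$ (Batson et al., 2021; Kvalheim & Sontag, 2025).

Kvalheim & Sontag (2024, Thm 2) quantified the obstruction for $d=k$ by proving $e_k(K)\ge r_K$. Here $r_K>0$ is the **reach** of $K$, the largest $r$ such that each point at distance less than $r$ from $K$ has only one nearest point in $K$ (Federer, 1959). At the other extreme, Whitney's embedding theorem gives $e_{2k}(K)=0$.

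Between these dimensions $K$ may still fail to embed. One might expect the error to decrease gradually as latent coordinates are added and the obstructions become more subtle. Does it?

Theorem 1 shows that, once there are three spare coordinates, it does not. We say that $K$ is **dominated** by a space $U$ if there are continuous maps $f\colon K\to U$ and $g\colon U\to K$ with $g\circ f$ homotopic to the identity. Following Kvalheim & Sontag (2024), we write $\mathcal{F}^{a,b}$ for any class of continuous maps $\mathbb{R}^a\to\mathbb{R}^b$ that approximates all continuous maps uniformly on compact sets, such as the usual classes of neural networks.

**Theorem 1.** Let $K\subseteq\mathbb{R}^n$ be a closed $k$-dimensional submanifold and let $d\ge k+3$. The following are equivalent.

- (a) Some autoencoder with latent dimension $d$ satisfies $\max_{x\in K}\|G(F(x))-x\|<r_K$.
- (b) $K$ is dominated by an open subset of $\mathbb{R}^d$.
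- (c) For every $\varepsilon>0$ there are $F\in\mathcal{F}^{n,d}$ and $G\in\mathcal{F}^{d,n}$ with $\max_{x\in K}\|G(F(x))-x\|<\varepsilon$.

In particular, either $e_d(K)=0$ or $e_d(K)\ge r_K$.

Thus one crude autoencoder, with error just below the reach, certifies that every accuracy is attainable through the same bottleneck. No exceptional subset of $K$ has to be discarded.

**Remark 1.** The implication (a)$\Rightarrow$(b) is the first step of Kvalheim and Sontag's proof of their lower bound. The new implication is (b)$\Rightarrow$(c), which says that this step loses no information. Condition (b) depends only on the homotopy type of $K$, so the same is true of the vanishing of $e_d(K)$.

**Remark 2.** Condition (c) is equivalent to **quasi-embeddability** of $K$ in $\mathbb{R}^d$: the existence of maps $K\to\mathbb{R}^d$ whose point preimages have arbitrarily small diameter. An accurate encoder has small point preimages. Conversely, a map with small point preimages is decoded by averaging preimages with a partition of unity. So Theorem 1 also characterizes the closed smooth manifolds that quasi-embed in codimension at least three.

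**Remark 3.** The number $r_K$ in (a) cannot be replaced by any larger multiple of the reach, and Theorem 1 fails for manifolds with boundary. See Examples 2 and 3.

We prove Theorem 1 in §2 and illustrate it in §3. In §4 we show that its conditions do not imply the existence of a perfect autoencoder. Earlier work and open questions are discussed in §5. The appendix states the standard results that we use, labelled (A1)–(A7).

## 2 Proof of Theorem 1

Throughout this section $j:=\lfloor k/2\rfloor$, so that
$$
k\le 2j+1\qquad\text{and}\qquad 2j+3\le d. \tag{1}
$$

Here is the plan for (b)$\Rightarrow$(c). We first deform the decoder $g$, and only afterwards look for an encoder. The preimages under $g$ of small open subsets of $K$ form a diagram of spaces, and a "section" of this diagram is an accurate encoder.

Poincaré duality provides a section in the sense of stable homotopy theory. By the first inequality in (1), this gives a true section if it passes through a $j$-connected diagram (Lemma 2). By the second inequality, we can remove unwanted spheres of dimension at most $j$ by deforming $g$ near embedded discs (Lemma 3). Each deformation may create new unwanted spheres. These have lower dimension because $d\ge k+3$, so the process stops (Lemma 4).

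We begin with notation. Fix a smooth triangulation $\mathcal T$ of $K$, and use it to regard $K$ as a Euclidean polyhedron when speaking of piecewise linear (PL) or semialgebraic maps. For a simplex $\sigma$ of $\mathcal T$, let $O_\sigma$ be its open star and $\sigma^*\subseteq O_\sigma$ its closed dual cell. The set $O_\sigma=\bigcap_{v\in\sigma}O_v$ is contractible, and $\sigma^*$ is a ball of dimension $k-\dim\sigma$.

A **diagram** $X$ consists of spaces $X_\sigma$ and compatible maps $X_\sigma\to X_\tau$ for $\tau\subseteq\sigma$. A diagram, or a map of diagrams, is **$i$-connected** if it is so at every $\sigma$. To **attach an $m$-cell at $\sigma$** along $\alpha\colon S^{m-1}\to X_\sigma$ is to attach it to every $X_\tau$ with $\tau\subseteq\sigma$. We allow $m=0$, with $S^{-1}=\varnothing$. Diagrams are considered up to weak equivalence, and their pushouts and pullbacks are homotopy pushouts and pullbacks (A1).

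Two examples will be used.

- A map $p\colon A\to K$ gives a diagram $[A,p]$ with $[A,p]_\sigma=p^{-1}(O_\sigma)$. We write $[A]$ when $p$ is understood.
- The dual cells form a diagram $\mathcal D$ of contractible spaces, $\mathcal D_\sigma=\sigma^*$. It is built from the empty diagram by attaching one cell of dimension $k-\dim\sigma$ at each $\sigma$.

A **section** of $X$ is a map $\mathcal D\to X$. The space $\Gamma X$ of sections is the homotopy limit of $X$.

Our first lemma keeps track of cells.

**Lemma 1.**

1. Let $A'\subseteq A$ be compact semialgebraic sets and let $p\colon A\to K$ be continuous and semialgebraic. Then $[A]$ is obtained from $[A']$ by attaching finitely many cells of dimension at most $\dim(A\setminus A')$.
2. Let $X'$ be obtained from a $j$-connected diagram $X$ by attaching finitely many cells of dimension at most $i$. Then $X'$ can be made $j$-connected by attaching finitely many cells of dimension at most $\min(i,j)+1$.

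*Proof.* (1) Triangulate $A$ so that $A'$ and all the sets $p^{-1}(O_v)$ are unions of open simplices (A2). Let $N_\sigma$ be the subcomplex of the barycentric subdivision spanned by the barycenters lying in $p^{-1}(O_\sigma)$. Then $N_\sigma$ is a deformation retract of $[A]_\sigma$, and $N_\sigma\cap A'$ is a deformation retract of $[A']_\sigma$. Since $N_\sigma=\bigcap_{v\in\sigma}N_v$, each simplex of $\bigcup_vN_v$ is a cell attached at the largest $\sigma$ for which $N_\sigma$ contains it. The simplices not contained in $A'$ have dimension at most $\dim(A\setminus A')$.

(2) Consider the first cell, of dimension $l$, attached at $\sigma$. If $l>j$, attaching it preserves $j$-connectedness. If $l\le j$, its attaching map extends over an $l$-disc in $X_\sigma$, so one $(l+1)$-cell attached at $\sigma$ cancels it. In both cases the remaining cells are now attached to a $j$-connected diagram, and we conclude by induction on their number. ∎

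The next lemma is where closedness of $K$ matters. It adapts to diagrams a standard way of finding sections of a fibration, by stabilizing and then applying Poincaré duality (cf. Klein & Williams, 2007, §§3–4).

**Lemma 2.** Let $p\colon A\to K$ be a homotopy equivalence. If a $j$-connected diagram $B$ receives a map from $[A,p]$, then $B$ has a section.

*Proof.* **Step 1 (duality).** Let $\Sigma^\infty_+X$ denote the suspension spectrum of $X$ with a disjoint base point, and let $\mathbb S$ be the sphere spectrum. We claim that the map of spectra
$$
\Gamma\big(\Sigma^\infty_+[A,p]\big)\longrightarrow\Gamma\big(\Sigma^\infty_+[K,\mathrm{id}]\big)\simeq\Gamma(\mathbb S) \tag{2}
$$
induced by $p$ is an equivalence. Since $\mathcal D$ has finitely many cells, both sides are bounded below, and $\Gamma$ commutes with passage to integral chains. By (A3) it suffices to check the claim on integral homology.

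Using the cells of $\mathcal D$, the homology of the left side is computed by a complex whose term of degree $i$ is
$$
\bigoplus_{\sigma}C_{i+k-\dim\sigma}\big(p^{-1}(O_\sigma)\big).
$$
Its differential combines the singular boundary with the inclusions $p^{-1}(O_\sigma)\subseteq p^{-1}(O_\tau)$ for facets $\tau$ of $\sigma$, weighted by the incidence numbers of $\sigma^*$ in $\partial\tau^*$. As in the dual cell proof of Poincaré duality, these are, up to a sign depending on the degree, the incidence numbers of $\tau$ in $\partial\sigma$ twisted by the orientation system $\mathfrak o$ of $K$.

The complex is therefore the Mayer–Vietoris complex of the open cover $\{p^{-1}(O_v)\}$ of $A$, with coefficients $p^*\mathfrak o$, shifted by $k$. Hence (2) induces on $H_i$ the map
$$
p_*\colon H_{i+k}(A;p^*\mathfrak o)\to H_{i+k}(K;\mathfrak o),
$$
which is an isomorphism.

**Step 2 (a stable section).** For a space $X$, let $RX$ be the homotopy fiber of $\Omega^\infty\Sigma^\infty_+X\to\Omega^\infty\mathbb S$ over the unit. There is a natural map $X\to RX$. Since $\Gamma$ commutes with $\Omega^\infty$ and with homotopy fibers, Step 1 shows that $\Gamma(R[A,p])$ is contractible, and in particular nonempty. Applying $[A,p]\to B$ gives a map $\mathcal D\to RB$.

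**Step 3 (a true section).** A choice of base point in $B_\sigma$ identifies $B_\sigma\to RB_\sigma$ with the stabilization map $B_\sigma\to\Omega^\infty\Sigma^\infty B_\sigma$. This is $(2j+1)$-connected by (A3). The cells of $\mathcal D$ have dimension at most $k\le2j+1$, so $\mathcal D\to RB$ lifts to $B$ by (A1). ∎

Now fix a compact PL $d$-manifold with boundary $W\subseteq\mathbb{R}^d$ and a PL map $f\colon K\to\operatorname{int}W$. Call a triple $(g,\pi,s)$ **admissible** if

- $g\colon W\to K$ is continuous and semialgebraic, and $gf\simeq\mathrm{id}_K$;
- $\pi\colon Y\to W$ is a Hurewicz fibration, and $g\pi\colon Y\to K$ is a homotopy equivalence;
- $s\colon K\to Y$ is continuous, and $\pi s=f$.

Such a triple gives maps of diagrams
$$
[K,gf]\xrightarrow{\ s\ }[Y,g\pi]\xrightarrow{\ \pi\ }[W,g].
$$

Lemma 3 removes one sphere from the middle diagram and bounds the resulting change in the left one. The deformation is a "finger move" of the kind used to construct maps with highly connected point preimages (Ferry, 1994; Bryant et al., 2013).

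**Lemma 3.** Let $(g,\pi,s)$ be admissible, let $0\le m\le j+1$, and let $\alpha\colon S^{m-1}\to[Y]_\sigma$ be continuous. There are an admissible triple $(g',\pi',s')$, with total space $Y'$, and two commutative squares of spaces over $K$,
$$
\begin{array}{ccccc}
(K,gf)&\longrightarrow&K^+&\longleftarrow&(K,g'f)\\
{\scriptstyle s}\big\downarrow&&{\scriptstyle s^+}\big\downarrow&&{\scriptstyle s'}\big\downarrow\\
(Y,g\pi)&\longrightarrow&Y^+&\longleftarrow&(Y',g'\pi'),
\end{array}
$$
such that

- (i) $\alpha$ extends over an $m$-disc in $[Y^+]_\sigma$;
- (ii) $[Y']\to[Y^+]$ is $(j+1)$-connected;
- (iii) $[K^+]$ is obtained from $[K,gf]$ by attaching finitely many cells of dimension at most $m-2$.

*Proof.* **Step 1 (an embedded disc).** The set $O_\sigma$ is contractible and $g\pi$ is a homotopy equivalence. So $\alpha$ extends to a map $\beta$ from the $m$-disc to $Y$ such that $g\pi\beta$ is homotopic, relative to the boundary, to a map into $O_\sigma$.

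By (1), $2m+1\le d$. By general position (A4), an arbitrarily small homotopy makes $\pi\beta$ a PL embedding onto a disc $\Delta\subseteq\operatorname{int}W$ such that $Z:=f^{-1}(\Delta)$ satisfies
$$
\dim Z\le k+m-d\le m-3. \tag{3}
$$
Lift this homotopy through $\pi$. If it is small enough, $\alpha$ changes only by a homotopy within $[Y]_\sigma$, which does not affect (i). We may thus regard $\beta$ as a map $\Delta\to Y$ lifting the inclusion, with $\beta|_{\partial\Delta}=\alpha$. There is still a map $H\colon\Delta\times[0,1]\to K$ with
$$
H(\cdot,0)=g|_\Delta,\qquad H\big(\partial\Delta\times[0,1]\,\cup\,\Delta\times\{1\}\big)\subseteq O_\sigma. \tag{4}
$$
We may take $H$ semialgebraic. To do so, choose a close PL approximation $H_1$, form $H_1(a,u)+g(a)-H_1(a,0)$ in the Euclidean space containing the polyhedron $K$, and apply a PL neighborhood retraction onto $K$.

**Step 2 (the finger move).** Choose auxiliary triangulations of $K$ and $W$ for which $f$ is simplicial and $\Delta$ is a full subcomplex. Let $C$ be the union of the simplices of $W$ disjoint from $\Delta$. Every $x\in W$ can be written within its simplex as $x=ta+(1-t)b$, with $a\in\Delta$, $b\in C$ and $t\in[0,1]$. This expression is unique if terms with coefficient zero are omitted.

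Let $W^+:=W\cup(\Delta\times[0,1])$, where $\Delta\times\{0\}$ is identified with $\Delta$. Define a continuous semialgebraic map $q\colon W\to W^+$ by
$$
q(x):=\begin{cases}2t\,a+(1-2t)\,b,& t\le1/2,\\ (a,\,2t-1),& t\ge1/2.\end{cases} \tag{5}
$$
Let $c\colon W^+\to W$ be the collapse $c(a,u)=a$. Straight lines within simplices give $cq\simeq\mathrm{id}_W$, so $c$ and $q$ are homotopy equivalences. Put
$$
g^+:=g\cup H\colon W^+\to K,\qquad g':=g^+q.
$$
Then $g^+\simeq gc$ and $g'\simeq g$.

Let $\pi^+\colon Y^+\to W^+$ be the pullback of $\pi$ along $c$, and let $\pi'\colon Y'\to W$ be the pullback of $\pi^+$ along $q$. Regard $Y^+\supseteq Y$ as a space over $K$ by $g^+\pi^+$. The projections $Y'\to Y^+\to Y$ are homotopy equivalences, and their composite with $g\pi$ is homotopic to $g'\pi'$. So $g'\pi'$ is a homotopy equivalence.

By (4), the map $(a,u)\mapsto((a,u),\beta(a))$ sends the $m$-disc $\partial\Delta\times[0,1]\cup\Delta\times\{1\}$ into $[Y^+]_\sigma$. This proves (i).

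**Step 3 (the point preimages of $q$).** A point of $W\setminus\Delta$ or of $\Delta\times\{1\}$ has exactly one preimage. Consider a point $(a,u)$ with $u<1$ and with $a$ interior to a simplex $\tau$ of $\Delta$. By (5), its preimage is homeomorphic to $\operatorname{lk}(\tau,W)\cap C$. Since $\Delta$ is full, this polyhedron is a deformation retract of
$$
\operatorname{lk}(\tau,W)\setminus\operatorname{lk}(\tau,\Delta).
$$
Here $\operatorname{lk}(\tau,W)$ is a PL sphere of dimension at least $d-m-1\ge j+1$. The subcomplex $\operatorname{lk}(\tau,\Delta)$ is empty or has codimension $d-m\ge j+2$. So the complement is $j$-connected by (A4).

By Smale's theorem (A5), $q^{-1}(V)\to V$ is $(j+1)$-connected for every open $V\subseteq W^+$. For $\rho\in\mathcal T$ and $V=(g^+)^{-1}(O_\rho)$, the map $[Y']_\rho\to[Y^+]_\rho$ is the pullback of this map along a fibration. This proves (ii).

**Step 4 (the effect on $K$).** Since $f$ is simplicial, $Z$ is a full subcomplex of $K$. Put $K^+:=K\cup(Z\times[0,1])$, and define $\bar q\colon K\to K^+$ and $\bar c\colon K^+\to K$ by the same formulas as $q$ and $c$. Extend $f$ to $f^+\colon K^+\to W^+$ by $f^+(z,u)=(f(z),u)$. Linearity of $f$ on simplices gives
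$$
f^+\bar q=qf,\qquad cf^+=f\bar c.
$$
Regard $K^+$ as a space over $K$ by $g^+f^+$. Then $\bar q\colon(K,g'f)\to K^+$ is a map over $K$. Define
$$
s^+(x):=\big(f^+(x),\,s(\bar c(x))\big)\in Y^+,\qquad s'(x):=\big(f(x),\,s^+(\bar q(x))\big)\in Y'.
$$
Both squares commute and $\pi's'=f$, so $(g',\pi',s')$ is admissible. Finally, $\dim(K^+\setminus K)\le m-2$ by (3), so (iii) follows from Lemma 1(1). ∎

Lemma 4 repeats this move. Its induction on dimension is in the spirit of the engulfing arguments of Stallings and Zeeman.

**Lemma 4.** If an admissible triple exists, then there is one for which $s\colon[K,gf]\to[Y]$ factors through a $j$-connected diagram.

*Proof.* A **repair** of a diagram is a finite sequence of attachments of cells of dimension at most $j+1$ that makes it $j$-connected. Its **cost** is $(n_{j+1},\dots,n_0)$, where $n_i$ is the number of $i$-cells used. Costs are well ordered lexicographically.

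For any admissible triple, $[K,gf]$ has a repair. First attach a disjoint copy of the $(j+1)$-skeleton of $\mathcal D$, which is $j$-connected. By Lemma 1(1), the result is obtained from this skeleton by attaching finitely many cells. Now apply Lemma 1(2).

We can therefore choose an admissible triple, a factorization $[K,gf]\to B\to[Y]$ of $s$, and a repair of $B$, so that the cost is minimal among all such choices. We show that this repair is empty.

Suppose instead that it consists of cells $e_1,\dots,e_N$, with $N\ge1$, and produces the $j$-connected diagram $\widehat B$. Let $m$ be the dimension of $e_1$. Apply Lemma 3 to the image in $[Y]$ of the attaching map of $e_1$, and form the pushout
$$
B^+:=(B\cup e_1)\cup_{[K,gf]}[K^+].
$$
By (i) and the left square of Lemma 3, the maps $B\to[Y]\to[Y^+]$ and $s^+$ extend to a map $B^+\to[Y^+]$.

Attaching $e_2,\dots,e_N$ to $B^+$ gives $\widehat B\cup_{[K,gf]}[K^+]$. By (iii), this is $\widehat B$ with finitely many cells of dimension at most $m-2$ attached. By Lemma 1(2), cells of dimension at most $m-1$ make it $j$-connected. So $B^+$ has a repair in which $n_m$ has dropped by one and $n_i$ is unchanged for $i>m$. This repair has strictly smaller cost.

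Now form the pullback
$$
B':=B^+\times_{[Y^+]}[Y'].
$$
The right square of Lemma 3 gives a factorization $[K,g'f]\to B'\to[Y']$ of $s'$. By (ii), the map $B'\to B^+$ is $(j+1)$-connected.

The repair of $B^+$ lifts to $B'$ one cell at a time. Indeed, each attaching sphere has dimension at most $j$ and so lifts up to homotopy, and attaching the cell to both diagrams leaves the map between them $(j+1)$-connected (A1). The final diagram has a $(j+1)$-connected map to a $j$-connected diagram, so it is $j$-connected. Thus $B'$ has a repair of less than the minimal cost, a contradiction. ∎

We can now prove the main result, which we state again.

**Theorem 1.** Let $K\subseteq\mathbb{R}^n$ be a closed $k$-dimensional submanifold and let $d\ge k+3$. The following are equivalent.

- (a) Some autoencoder with latent dimension $d$ satisfies $\max_{x\in K}\|G(F(x))-x\|<r_K$.
- (b) $K$ is dominated by an open subset of $\mathbb{R}^d$.
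- (c) For every $\varepsilon>0$ there are $F\in\mathcal{F}^{n,d}$ and $G\in\mathcal{F}^{d,n}$ with $\max_{x\in K}\|G(F(x))-x\|<\varepsilon$.

*Proof.* Since $r_K>0$, (c) implies (a).

Assume (a). Let $N$ be the open $r_K$-neighborhood of $K$ and $\operatorname{pr}\colon N\to K$ the nearest point projection, which is continuous. Take $U=G^{-1}(N)$, $f=F|_K$ and $g=\operatorname{pr}\circ G|_U$. The segment from $x\in K$ to $G(F(x))$ lies in $N$, and projecting it gives $gf\simeq\mathrm{id}_K$. This proves (b).

Assume (b), with maps $f\colon K\to U$ and $g\colon U\to K$, and fix $\varepsilon>0$. Choose $\mathcal T$ so that every vertex star has diameter less than $\varepsilon/2$ in $\mathbb{R}^n$. After a homotopy, $f$ is PL. Let $W\subseteq U$ be a regular neighborhood of $f(K)$, and replace $g|_W$ by a homotopic PL map $g$. The mapping path space construction factors $f$ as a homotopy equivalence $s\colon K\to Y$ followed by a fibration $\pi\colon Y\to W$. Since $g\pi s\simeq\mathrm{id}_K$, the triple $(g,\pi,s)$ is admissible.

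Replace this triple by the one given by Lemma 4. We obtain maps
$$
[K,gf]\to B\to[Y]\to[W,g]
$$
with $B$ $j$-connected. By Lemma 2 applied to $p=gf$, the diagram $B$ has a section. Hence so does $[W,g]$.

By (A1), this section is represented by strictly compatible maps $\sigma^*\to g^{-1}(O_\sigma)$. They glue to a continuous map $F_0\colon K\to W$. Every $x\in K$ lies in $v^*$ for some vertex $v$, and then both $x$ and $g(F_0(x))$ lie in $O_v$. So
$$
\max_{x\in K}\|g(F_0(x))-x\|<\varepsilon/2 .
$$
Extend $F_0$ to $\mathbb{R}^n\to\mathbb{R}^d$ and $g$ to $\mathbb{R}^d\to\mathbb{R}^n$ by Tietze's theorem. Choose $G\in\mathcal F^{d,n}$ within $\varepsilon/4$ of $g$ on $W$. By continuity of $G$, any $F\in\mathcal F^{n,d}$ close enough to $F_0$ on $K$ then satisfies (c). ∎

## 3 Illustration

When the latent dimension is at least about $3k/2$, the vanishing of $e_d(K)$ is a classical embedding question.

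**Corollary 1.** Let $K\subseteq\mathbb{R}^n$ be a closed $k$-dimensional submanifold and let $2d\ge3(k+1)$. Then either $K$ embeds smoothly in $\mathbb{R}^d$, or $e_d(K)\ge r_K$.

*Proof.* If $k=1$, then $K$ embeds. If $k\ge2$, then $d\ge k+3$. Suppose that $e_d(K)<r_K$.

Let $\widetilde K$ be the space of ordered pairs of distinct points of $K$. Using a tubular neighborhood of the diagonal, retract $\widetilde K$ onto a compact subset $L$, compatibly with the exchange of the two points. On $L$ we have $\|x-y\|\ge2\varepsilon$ for some $\varepsilon>0$. Theorem 1 gives an autoencoder with error less than $\varepsilon$, and its encoder satisfies $F(x)\ne F(y)$ on $L$. The retraction followed by
$$
(x,y)\mapsto\frac{F(x)-F(y)}{\|F(x)-F(y)\|}
$$
is an antisymmetric map $\widetilde K\to S^{d-1}$. Haefliger's theorem (A6) now gives an embedding. ∎

**Example 1.** Let $K$ be any smoothly embedded copy of $\mathbb{RP}^k$, where $k\ge8$ is a power of two. Its normal Stiefel–Whitney class $\bar w_{k-1}$ is nonzero, so it does not embed smoothly in $\mathbb{R}^{2k-1}$ (A6). Hence $e_d(K)\ge r_K$ for all $d<2k$, whereas $e_{2k}(K)=0$.

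**Example 2.** Embed $M=\mathbb{RP}^8$ smoothly in $\mathbb{R}^{16}$. For $0<\delta\le r_M$, let $K=M\times\delta S^1\subseteq\mathbb{R}^{16}\times\mathbb{R}^2$. The reach of a product is the smaller of the two reaches, so $r_K=\delta$. Projection onto $\mathbb{R}^{16}$ followed by inclusion is an autoencoder with error $\delta$.

On the other hand, $K$ has dimension $9$ and $\bar w_7(K)\ne0$, so it does not embed smoothly in $\mathbb{R}^{16}$. Corollary 1 gives
$$
e_{16}(K)=r_K .
$$
So the threshold in Theorem 1 is attained.

**Example 3.** In Example 2, replace the circle by the closed disc that it bounds. The resulting $10$-manifold with boundary $K'$ has reach $r_M$. The same autoencoder has error $\delta$, and $K\subseteq K'$, so $e_{16}(K')=\delta$. For manifolds with boundary, the ratio of optimal error to reach therefore takes every value in $(0,1]$.

## 4 Theorem 1 cannot be made exact

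Corollary 1 might suggest that the conditions of Theorem 1 always yield a perfect autoencoder, so that a failure to embed always costs the full reach. The next theorem shows that it may cost nothing.

**Theorem 2.** For every $k\ge7$ there is a closed smooth $k$-manifold $K$ that admits no topological embedding in $\mathbb{R}^{k+3}$, but satisfies $e_{k+3}(K)=0$ for every smooth embedding $K\subseteq\mathbb{R}^n$.

The manifolds are sphere bundles over $S^4$. The obstruction in Step 3 is of a classical kind (Thom, 1952; Massey, 1958). The point is that it does not obstruct domination.

*Proof.* **Step 1 (construction of $K$).** Put $l=k-4\ge3$, and let $\gamma$ generate $\pi_3SO(3)\cong\mathbb Z$. Let $\nu$ be the rank $3$ vector bundle over $S^4$ with clutching class $2\gamma$. Let $\xi$ be the rank $l$ bundle with clutching class $-2\gamma$, using $SO(3)\subseteq SO(l)$. Write $D(\cdot)$ and $S(\cdot)$ for unit disc and sphere bundles, and set
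$$
K:=S(\xi\oplus\mathbb{R}).
$$
This is the union of a northern and a southern copy of $D(\xi)$ along $S(\xi)$.

The clutching class of $\xi\oplus\nu$ vanishes in $\pi_3SO(l+3)$. Its total space is thus $S^4\times\mathbb{R}^{l+3}$, which we identify with an open subset of $\mathbb{R}^{k+3}$.

**Step 2 ($K$ is dominated).** We first extend the inclusion $S(\xi)\subseteq S(\xi\oplus\nu)$ to a fiber-preserving map
$$
h\colon D(\xi)\to S(\xi\oplus\nu).
$$
Such an extension is a section of a bundle over $S^4$. The fiber $E$ of this bundle is the space of maps from the $l$-disc to $S^{l+2}$ that extend the inclusion of $S^{l-1}$. Since $E\simeq\Omega^lS^{l+2}$, it is simply connected and
$$
\pi_3E\cong\pi_{l+3}S^{l+2}\cong\mathbb Z/2 .
$$
The obstruction to a section is the image of the clutching class $2(-\gamma,\gamma)$ under the homomorphism $\pi_3(SO(l)\times SO(3))\to\pi_3E$ induced by an orbit map. It is zero, so $h$ exists.

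Let $P:=D(\xi)\cup S(\xi\oplus\nu)\subseteq\mathbb{R}^{k+3}$. Define $f\colon K\to P$ to be the inclusion on the northern copy of $D(\xi)$ and $h$ on the southern copy. Define $g\colon P\to K$ fiber by fiber: it sends $S(\xi\oplus\nu)$ to the south pole, and it stretches $D(\xi)$ radially over the whole sphere, with $S(\xi)$ going to the south pole.

Then $gf$ collapses each southern hemisphere to its pole, and moving along meridians shows that $gf\simeq\mathrm{id}_K$. The compact set $P$ is locally contractible, so it is a retract of an open neighborhood in $\mathbb{R}^{k+3}$. This neighborhood dominates $K$, and Theorem 1 gives $e_{k+3}(K)=0$.

**Step 3 ($K$ does not embed).** Use cohomology with coefficients in $\mathbb Z/3$. The bundle with clutching class $\gamma$ has first Pontryagin class $\pm4$ times a generator, so $p_1(\xi)$ is $\pm8$ times a generator. The manifold $K$ is orientable, its tangent bundle is stably the pullback of $\xi$, and $K\to S^4$ has a section. Hence $p_1(K)\ne0$ modulo $3$. By Wu's formula (A7) and Poincaré duality, the Steenrod power
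$$
\mathcal P^1\colon H^{k-4}(K)\to H^k(K)
$$
is nonzero. Also $H^{k-2}(K)=0$, because $K$ has a cell structure with cells of dimensions $0$, $4$, $k-4$ and $k$.

Suppose that $K$ embeds topologically in $S^{k+3}$, with complement $C$. By duality (A7), $H^4(C)=0$ and $\mathcal P^1\colon H^2(C)\to H^6(C)$ is nonzero. But every $u\in H^2(C)$ satisfies
$$
\mathcal P^1u=u^3=u\cdot u^2=0,
$$
a contradiction. ∎

**Remark 4.** For these manifolds the infimum defining $e_{k+3}(K)$ is not attained. Along any sequence of autoencoders with error tending to zero, the Lipschitz constants of the encoders and decoders cannot both stay bounded. Otherwise, after translating the latent coordinates, the Arzelà–Ascoli theorem would produce a perfect autoencoder.

## 5 Discussion

For a closed manifold and $d\ge k+3$, exactly one of three things happens. A perfect autoencoder exists; or the error can be made arbitrarily small but not zero; or every autoencoder has error at least the reach. All three occur, and the second is excluded when $2d\ge3(k+1)$.

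The closest results on autoencoders concern narrow bottlenecks. Kvalheim & Sontag (2024) proved the reach bound for $d=k$. Kvalheim & Sontag (2025) ask when approximately ideal autoencoders exist, and prove lower bounds for $d\le k$. Melodia & Lenz (arXiv:2004.02881, Thm 4) give the reach bound whenever $K$ has nonzero homology in some degree at least $d$. None of these bounds applies when $d>k$.

In topology, the closest relative of Theorem 1 is the theorem of Browder, Casson, Haefliger, Sullivan and Wall: a homotopy *equivalence* from a closed PL $k$-manifold to a compact PL manifold of dimension at least $k+3$ is homotopic to an embedding (Wall, 1970, Ch. 11). Theorem 1 assumes only a domination and concludes quasi-embeddability. Theorem 2 shows that this conclusion cannot be improved to an embedding.

The comparison of quasi-embeddings with embeddings goes back to Mardešić & Segal (1967). For polyhedra the two notions agree when $2d\ge3(k+1)$ (Weber, 1967), and Skopenkov (1997) extended the underlying embedding criterion somewhat further for manifolds under connectivity assumptions. Outside this range there are polyhedra that quasi-embed but do not embed (Segal & Spież, 1992; Segal et al., 1998), and Melikhov & Shchepin (2006) give non-polyhedral examples with $d=2k$. These spaces are not manifolds. We know of no earlier closed manifold with this property, and of no earlier homotopy characterization of quasi-embeddability covering all codimensions at least three.

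Several questions remain. We have not settled whether $0<e_d(K)<r_K$ is possible for $d=k+1$ or $d=k+2$, where the induction in Lemma 4 no longer lowers the cost. The manifolds of Theorem 2 embed in $\xi\oplus\mathbb{R}\oplus\nu$, hence in $\mathbb{R}^{k+4}$, and we do not know whether tolerating an arbitrarily small error can save more than one latent coordinate. Finally, our proof gives no bound on the size of a network achieving error $\varepsilon$, and it does not show that training will find one.

## A Appendix: Standard results used in the proofs

A space is **$i$-connected** if it is nonempty and its homotopy groups vanish in degrees at most $i$. A map is **$i$-connected** if all its homotopy fibers are $(i-1)$-connected.

**(A1) Diagrams.** Diagrams of spaces carry the projective model structure, in which weak equivalences and fibrations are defined at each $\sigma$ separately (Hirschhorn, 2003, §11.6). We work in the associated homotopy theory, so a commuting square of diagrams comes with a chosen homotopy.

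Diagrams built from cells are cofibrant, so any map out of one is represented by strictly compatible maps. A map out of a diagram built from cells of dimension at most $i$ lifts, up to homotopy, through any $i$-connected map. Homotopy pushouts and pullbacks are computed at each $\sigma$, and pushouts and pullbacks of $i$-connected maps are $i$-connected.

**(A2) Triangulation.** A compact semialgebraic set has a finite triangulation in which each of finitely many given semialgebraic subsets is a union of open simplices (Bochnak et al., 1998, Thm 9.2.1).

**(A3) Stabilization.** If a based space $X$ is $j$-connected, $j\ge0$, then $X\to\Omega^\infty\Sigma^\infty X$ is $(2j+1)$-connected. A map of bounded below spectra that is an isomorphism on integral homology is an equivalence. These are the stable forms of the Freudenthal and Hurewicz theorems (Hatcher, 2002, §4.2).

**(A4) General position** (Rourke & Sanderson, 1972, Ch. 5). If $2m+1\le d$, any map of an $m$-disc to $\mathbb{R}^d$ can be approximated by a PL embedding. After a generic small translation, the preimage of the embedded disc under a given PL map from a compact $k$-dimensional polyhedron has dimension at most $k+m-d$, and is empty if this number is negative. In a PL sphere of dimension at least $j+1$, the complement of a subpolyhedron that is empty or has codimension at least $j+2$ is $j$-connected.

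**(A5) Smale's theorem** (Smale, 1957). Let $q\colon X\to X'$ be a continuous surjection of compact polyhedra whose point preimages are locally contractible and $j$-connected, $j\ge0$. Then $q^{-1}(V)\to V$ is $(j+1)$-connected for every open $V\subseteq X'$.

**(A6) Smooth embeddings.** Let $K$ be a closed smooth $k$-manifold. Suppose that $2d\ge3(k+1)$ and that there is a continuous map $\phi$ from pairs of distinct points of $K$ to $S^{d-1}$ with $\phi(y,x)=-\phi(x,y)$. Then $K$ embeds smoothly in $\mathbb{R}^d$ (Haefliger, 1962/63). For any $d>k$, a smooth embedding in $\mathbb{R}^d$ forces $\bar w_{d-k}(K)=0$ (Milnor & Stasheff, 1974, Cor. 11.4).

**(A7) Steenrod powers.** Take coefficients in $\mathbb Z/3$. The operation $\mathcal P^1$ raises degree by $4$, and $\mathcal P^1u=u^3$ when $u$ has degree $2$ (Hatcher, 2002, §4.L). On a closed oriented smooth $k$-manifold $K$, **Wu's formula** says that $\mathcal P^1x=\pm p_1(K)\,x$ for $x\in H^{k-4}(K)$ (Hirzebruch, 1953).

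If $K$ is topologically embedded in $S^d$ with $d>k$, its complement $C$ is a Spanier–Whitehead $(d-1)$-dual of $K$. This requires no tameness of the embedding (Dold & Puppe, 1980, §3). Consequently $\widetilde H^i(C)$ is the dual vector space of $\widetilde H^{d-1-i}(K)$, and $\mathcal P^1$ on $C$ is, up to sign, the transpose of $\mathcal P^1$ on $K$.
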